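\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{Oscillation of densities and maximum density in the next dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be the density of a sum of $n\geq 3$ independent random vectors in $\R^d$ whose densities obey given upper bounds. We show that the largest amount by which $p$ can change at arbitrarily small scales, measured by the volume of an ellipsoid adapted to $p$, equals the largest maximum density of such a sum in $\R^{d+1}$. On the line, with all bounds equal to $1$, the largest increment of $p$ over a fixed distance $h>0$ is asymptotic to $\max\{2,12h/\sqrt{2\pi e}\}/n$ as $n\to\infty$.
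\end{abstract}

Throughout, $\mu$ is Lebesgue measure and $M(X)$ is the essential supremum of the density of a random vector $X$, or $\infty$ if it has none. Fix $n\geq3$ and positive numbers $K_1,\ldots,K_n$. Call a function $p$ on $\R^d$ \emph{admissible} if it is the density of $X_1+\cdots+X_n$ for some independent random vectors with $M(X_i)\leq K_i$. Such a density has a uniformly continuous version \cite[Proposition 5.1]{BG}, and we always use that version. We write $\osc_S p=\sup_S p-\inf_S p$.

\medskip

This paper asks how much of that continuity is guaranteed by the bounds $K_i$ alone.

\medskip

The corresponding question about the height of $p$ is settled. Put
$$M_d=M(U_1+\cdots+U_n),$$
where the $U_i$ are independent and uniform on the centered balls of volumes $1/K_i$ in $\R^d$. Every admissible density on $\R^d$ is at most $M_d$. This is due to Rogozin \cite{R} for $d=1$ and to Ju\v{s}kevi\v{c}ius and Lee \cite{JL} for all $d$. Explicit bounds, extensions to groups and stability estimates can be found in \cite{BC,MMX,BRT}. For increments, these results give only $|p(x)-p(y)|\leq M_d$.

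We show that at small scales the correct constant is $M_{d+1}$. In particular, the answer on the line comes from discs in the plane. Admissibility is invariant under linear maps that preserve volume, so the shape of a small neighbourhood must be allowed to depend on $p$.

\begin{theorem}\label{main}
Let $d\geq1$, $n\geq3$ and $\lambda>M_{d+1}$. There are $c>0$ and $N$, depending only on $d,n,K_1,\ldots,K_n$ and $\lambda$, such that every admissible density $p$ on $\R^d$ has the following properties.
\begin{enumerate}
\item[(a)] For some centered ellipsoid $E$ of volume $c$,
$$|p(x+h)-p(x)|\leq\lambda\qquad\text{for all }x\in\R^d,\ h\in E.$$
\item[(b)] There is a partition of $\R^d$ into at most $N$ convex sets $S$ with $\osc_S p\leq\lambda$.
\end{enumerate}
If $\lambda<M_{d+1}$, there is no such $c$ for (a) and no such $N$ for (b), even if each $X_i$ is required to be uniform on a set of measure $1/K_i$.
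\end{theorem}

For example, if $n=3$ and $K_i=1$, then $M_1=3/4$ and $M_2=1-3\sqrt3/(4\pi)=0.5865\ldots$. An admissible density on the line can therefore rise from $0$ to $0.58$ and fall back as abruptly and as often as we like. A change of $0.59$ needs a distance bounded below by an absolute constant, and can occur on only boundedly many disjoint intervals. We make no claim at $\lambda=M_{d+1}$.

On the line we can speak of the best common modulus of continuity,
$$\omega_n(h)=\sup\{|p(x)-p(y)|:\ p\text{ admissible on }\R,\ |x-y|\leq h\}.$$
The case $d=1$ of Theorem~\ref{main}(a), with its converse, says that
\begin{equation}\label{jump}
\lim_{h\downarrow0}\omega_n(h)=M_2.
\end{equation}
There is also a version for small ball probabilities, in which two summands are enough.

\begin{corollary}
Let $n\geq2$ and $\epsilon>0$. Let $X_1,\ldots,X_n$ be independent in $\R^d$ with $M(X_i)\leq K_i$, and let $S\subset\R^d$ have finite positive measure. There is a centered ellipsoid $E$, whose volume depends only on $d,n,K_1,\ldots,K_n,\mu(S)$ and $\epsilon$, such that for all $h\in E$
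$$\Bigl|\PP\Bigl(\sum X_i\in S+h\Bigr)-\PP\Bigl(\sum X_i\in S\Bigr)\Bigr|\leq\PP\Bigl(\sum U_i\in B\Bigr)+\epsilon.$$
Here the $U_i$ are independent and uniform on the centered balls of volumes $1/K_i$ in $\R^{d+1}$, and $B\subset\R^{d+1}$ is the centered ball of volume $\mu(S)$.
\end{corollary}

\begin{proof}
Add an independent summand uniform on $-S$. The new sum has density $\PP(\sum X_i\in S+x)/\mu(S)$ at $x$, and Theorem~\ref{main}(a) applies to it.
\end{proof}

Our proof gives poor values of $c$ and $N$. On the line, with equal bounds, we can give an estimate that is uniform in $n$ and find the exact asymptotics.

\begin{theorem}\label{line}
Let $K_1=\cdots=K_n=1$. There is an absolute constant $C$ such that $\omega_n(h)\leq C(1+h)/n$ for all $n\geq3$ and $h>0$. Moreover, for every fixed $h>0$,
$$\lim_{n\to\infty}n\,\omega_n(h)=\max\Bigl\{2,\ \frac{12h}{\sqrt{2\pi e}}\Bigr\}.$$
\end{theorem}

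No moments are assumed, and the order $1/n$ should be compared with $M_1\sim\sqrt{6/(\pi n)}$. The second entry of the maximum comes from uniform distributions on intervals. These are thus asymptotically extremal exactly when $h\geq\sqrt{2\pi e}/6=0.688\ldots$.

\medskip

The extra dimension arises as follows. We choose a lattice generated by almost periods of $p$, and record each summand through its approximate position and its exact residue modulo the lattice. The residue lies in a torus, and for the purpose of bounding oscillation a torus can be replaced by a line. The closest earlier idea known to us is that of Eberhard, Green and Manners \cite{EGM}. They studied sets of integers with doubling less than $4$ by combining an inequality of Kneser type on tori with the planar Brunn--Minkowski inequality.

We now state the three results on which Theorem~\ref{main} rests. For $v\in[0,\infty)^n$ let
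$$J_m(v)=\ind_{B_1}*\cdots*\ind_{B_n}(0),$$
where $B_i\subset\R^m$ is the centered ball of volume $v_i$. The function $J_m$ is continuous, non-decreasing in each variable and homogeneous of degree $n-1$. Also $M_m=K_1\cdots K_n\,J_m(1/K_1,\ldots,1/K_n)$. In this notation the maximum density inequality of \cite{JL} reads as follows.

\begin{theorem}\label{JL}
If $f_1,\ldots,f_n:\R^m\to[0,1]$ have finite integrals $v_1,\ldots,v_n$, then $f_1*\cdots*f_n\leq J_m(v)$ everywhere.
\end{theorem}

Let $G$ be a torus with its Haar probability measure and let $\T=\R/\Z$. For $g\geq0$ on $G$, let $g^*$ be the function on $\T$ that is equimeasurable with $g$ and symmetric decreasing, that is, even and non-increasing on $[0,1/2]$. The next inequality is (1.8) in Christ and Iliopoulou \cite{CI}, who derive it from an inequality of Tao. The case $G=\T$ is due to Baernstein.

\begin{theorem}\label{CI}
For non-negative measurable $f,g,u$ on $G$,
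$$\int_G(f*g)\,u\leq\int_\T(f^**g^*)\,u^*.$$
\end{theorem}

For finite $A,B\subset\Z^d$ let $\mathcal E(A,B)$ count the solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$. The third result is the case $L=1$ of the structure theorem of Green and Sisask \cite[Proposition 3.2]{GS}.

\begin{theorem}\label{GS}
Let $\alpha,\beta\in(0,1/2)$. Every finite $A\subset\Z^d$ has a partition $A_0\cup A_1\cup\cdots\cup A_k$ with $k\leq C_1(\alpha)$ such that $\mathcal E(A_0,A)\leq\alpha|A|^3$ and
\begin{align*}
|A_j-A_j|&\leq C_2(\alpha,\beta)|A|&&(1\leq j\leq k),\\
\mathcal E(A_i,A_j)&\leq\beta|A|^3&&(1\leq i<j\leq k).
\end{align*}
\end{theorem}

We begin with the comparison between a torus and the line. It would be false for the maximum in place of the oscillation, since sums can wrap around.

\begin{lemma}\label{torus}
If $g_1,\ldots,g_n:G\to[0,1]$ have integrals $a_1,\ldots,a_n$, then
$$\osc_G(g_1*\cdots*g_n)\leq J_1(a).$$
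\end{lemma}

\begin{proof}
Let $I_i\subset\T$ be the centered arc of length $a_i$. Put $H_k=g_1*\cdots*g_k$ and $\Phi_k=\ind_{I_1}*\cdots*\ind_{I_k}$. We claim that
\begin{equation}\label{major}
\int H_k^*\,u\leq\int\Phi_k\,u
\end{equation}
for every bounded symmetric decreasing $u\geq0$ on $\T$. Since $0\leq g_i^*\leq1$, we have $\int g_i^*u\leq\int_{I_i}u$ for each $i$. This covers $k=1$.

For the induction step we may take $u=\ind_I$ with $I$ a centered arc. Choose $S\subset G$ of the same measure as $I$ with $\int_SH_k=\int_IH_k^*$. Convolutions of symmetric decreasing functions on $\T$ are symmetric decreasing, as one checks for two arcs. So Theorem~\ref{CI} and the induction hypothesis give
\begin{align*}
\int_SH_k&\leq\int g_k^*\,(H_{k-1}^**u)\leq\int\ind_{I_k}(H_{k-1}^**u)\\
&=\int H_{k-1}^*(\ind_{I_k}*u)\leq\int\Phi_{k-1}(\ind_{I_k}*u)=\int\Phi_k\,u.
\end{align*}

Shrinking $I$ to a point in \eqref{major} yields $\max H_n\leq\Phi_n(0)$. As $H_n$ and $\Phi_n$ have the same integral, we also have $\int_{\T\setminus I}H_n^*\geq\int_{\T\setminus I}\Phi_n$. Shrinking $\T\setminus I$ yields $\min H_n\geq\Phi_n(1/2)$.

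Finally, $\Phi_n(t)=\sum_{j\in\Z}\varphi(t+j)$, where $\varphi$ is the convolution on $\R$ of the indicators of the intervals $[-a_i/2,a_i/2]$. This function is even and non-increasing on $[0,\infty)$, so
$$\Phi_n(0)-\Phi_n(1/2)=\varphi(0)+2\sum_{j\geq1}\bigl(\varphi(j)-\varphi(j-1/2)\bigr)\leq\varphi(0)=J_1(a).\qedhere$$
\end{proof}

In the next two lemmas $f_1,\ldots,f_n:\R^d\to[0,1]$ are Borel functions with finite integrals $v_1,\ldots,v_n$, and $F=f_1*\cdots*f_n$.

\begin{lemma}\label{lift}
Let $\Gamma$ be the lattice generated by a basis $L_1,\ldots,L_d$ of $\R^d$, and let $Q=\{\sum t_jL_j:|t_j|\leq1/2\}$. Let $w$ be the density of the sum of $n$ independent vectors uniform on $Q$, and put
$$\mathcal A_sF(x)=\sum_{\gamma\in\Gamma}\mu(Q)\,w(s-x-\gamma)\,F(x+\gamma).$$
The weights in this sum add up to $1$, and for all $s,x,y\in\R^d$
$$|\mathcal A_sF(x)-\mathcal A_sF(y)|\leq J_{d+1}(v).$$
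\end{lemma}

\begin{proof}
In this proof we take $Q$ half-open, so that $\sum_\gamma\ind_Q(\cdot-\gamma)=1$. Convolving this identity with the law of the sum of $n-1$ uniform vectors shows that the weights add up to $1$.

Let $G=\R^d/\Gamma$. For $s\in\R^d$ and a coset $\theta\in G$ define
$$g_i(s,\theta)=\sum_{t\in\theta}f_i(t)\ind_Q(s-t).$$
At most one term is non-zero, so $0\leq g_i\leq1$. Recall that $\int_G\sum_{t\in\theta}u(t)\,d\theta=\mu(Q)^{-1}\int u\,d\mu$ for $u\geq0$. It follows that $g_i$ is the density of the image of the measure $f_i(t)\,dt\otimes\mu(Q)^{-1}\ind_Q(z)\,dz$ under the homomorphism
$$\R^d\times\R^d\to\R^d\times G,\qquad(t,z)\mapsto(t+z,\,t+\Gamma).$$
Hence $\int g_i=v_i$, and $g_1*\cdots*g_n$ is the density of the image of $F(t)\,dt\otimes w(z)\,dz$. That is,
$$g_1*\cdots*g_n(s,x+\Gamma)=\mathcal A_sF(x).$$
This holds everywhere, because both sides are continuous.

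Put $a_i(s)=\int_Gg_i(s,\theta)\,d\theta$. The set $D_i=\{(s,t)\in\R^d\times\R:|t|\leq a_i(s)/2\}$ has volume $v_i$. We convolve in the variable $\theta$ first and apply Lemma~\ref{torus}. With $s_n=s-s_1-\cdots-s_{n-1}$ we obtain
\begin{align*}
|\mathcal A_sF(x)-\mathcal A_sF(y)|&\leq\int J_1\bigl(a_1(s_1),\ldots,a_n(s_n)\bigr)\,ds_1\cdots ds_{n-1}\\
&=\ind_{D_1}*\cdots*\ind_{D_n}(s,0).
\end{align*}
Theorem~\ref{JL} in dimension $d+1$ completes the proof.
\end{proof}

To pass from $\mathcal A_sF$ to $F$ we need a lattice generated by almost periods. When the $f_i$ live on a set with a small difference set, the sampling argument of Croot and Sisask \cite{CS} supplies them.

\begin{lemma}\label{piece}
Let $\eta>0$ and $V\geq1$. Suppose that all $f_i$ vanish outside a finite union of cubes $A$ with $\mu(A-A)\leq V$. Then there is a closed centered parallelepiped $Q$ of volume at least $c_1$ such that
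$$\osc_{s+Q}F\leq J_{d+1}(v)+\eta\qquad\text{for all }s\in\R^d,$$
and $\{F>\eta\}$ is covered by at most $N_1$ translates of $Q$. Here $c_1>0$ and $N_1$ depend only on $d,n,V$ and $\eta$.
\end{lemma}

\begin{proof}
We may assume that $\|F\|_\infty>\eta$, as otherwise a unit cube will do. Since all $v_i\leq V$ and $\|F\|_\infty\leq v_1V^{n-2}$, we then have $v_1\geq\eta V^{2-n}$. Put $\delta=\eta/(2dn)$ and
$$P=\{h:\|F(\cdot+h)-F\|_\infty\leq\delta\}.$$
This set is closed and symmetric. It is bounded, since $F$ has compact support and $\|F\|_\infty>\delta$.

We first bound $\mu(P)$ from below. Let $t_1,\ldots,t_k$ be independent with density $f_1/v_1$, and let $u_t=\frac{v_1}{k}\sum_jf_2(\cdot-t_j)$. Then
$$\E\|u_t-f_1*f_2\|_2^2\leq V^3/k,\qquad\|f_3*\cdots*f_n\|_2\leq V^{n-2}.$$
Call $t\in A^k$ \emph{good} if $\|u_t*f_3*\cdots*f_n-F\|_\infty\leq\delta/2$. By the inequalities of Cauchy--Schwarz and Markov, we can choose $k=k(n,V,\delta)$ so that $t$ is good with probability at least $1/2$. The good tuples then have Lebesgue measure at least $v_1^k/2$.

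If $t$ and $t+(h,\ldots,h)$ are both good, then $h\in P$. The map $t\mapsto(t_1,t_2-t_1,\ldots,t_k-t_1)$ preserves measure, and on $A^k$ its last $k-1$ coordinates lie in $A-A$. By Fubini's theorem we can fix these coordinates so that the set of $t_1$ giving a good tuple has measure at least $v_1^k/(2V^{k-1})$. All differences of this set belong to $P$. Thus $\mu(P)\geq c_0$, where $c_0>0$ depends only on $d,n,V,\eta$.

Choose $L_1,\ldots,L_d\in P$ maximizing $|\det(L_1,\ldots,L_d)|$, and define $\Gamma$ and $Q$ as in Lemma~\ref{lift}. Cramer's rule gives $P\subset2Q$, so $\mu(Q)\geq2^{-d}c_0$. If $x\in s+Q$ and $w(s-x-\gamma)>0$, then $\gamma\in(n+1)Q$, so $\gamma$ is a sum of at most $dn$ of the vectors $\pm L_j$. Hence $|\mathcal A_sF(x)-F(x)|\leq dn\delta=\eta/2$ on $s+Q$. The bound on the oscillation now follows from Lemma~\ref{lift}.

For the covering, take a maximal family of points $z\in\{F>\eta\}$ for which the sets $z+P$ are disjoint. On each of these sets $F\geq\eta/2$, and $\int F\leq V^n$, so the family has at most $2V^n/(\eta c_0)$ members. By maximality the sets $z+P-P\subset z+4Q$ cover $\{F>\eta\}$. Each $z+4Q$ is a union of $4^d$ translates of $Q$.
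\end{proof}

A general convolution splits into several pieces of this kind, whose parallelepipeds may be unrelated. The following lemma shows that for part (a) it is enough to follow the largest piece.

\begin{lemma}\label{super}
Let $v^1,\ldots,v^k\in[0,\infty)^n$ satisfy $v^1+\cdots+v^k\leq v$ coordinatewise, and suppose that $J_{d+1}(v^j)$ is largest for $j=1$. Then
$$\sum_{j\geq1}J_{d+1}(v^j)\leq J_{d+1}(v)\quad\text{and}\quad J_{d+1}(v^1)+\sum_{j\geq2}J_d(v^j)\leq J_{d+1}(v).$$
\end{lemma}

\begin{proof}
Put $m=d+1$. We first show that $J_m^{1/(n-1)}$ is superadditive, by the device used for Firey's means of convex bodies \cite{F}. If $r_i$ is the radius of the ball of volume $u_i$ in $\R^m$, then $J_m(u)$ is the volume of the convex set
$$C(u)=\{x\in(\R^m)^{n-1}:|x_i|\leq r_i\text{ for }i<n,\ |x_1+\cdots+x_{n-1}|\leq r_n\}.$$
Let $a,b\geq0$ satisfy $a^{m/(m-1)}+b^{m/(m-1)}=1$. H\"older's inequality gives $aC(u)+bC(u')\subset C(u+u')$. Applying the Brunn--Minkowski inequality in dimension $m(n-1)$ and optimizing over $a$ and $b$, we get
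$$J_m(u+u')^{1/(n-1)}\geq J_m(u)^{1/(n-1)}+J_m(u')^{1/(n-1)}.$$
With $b_j=J_m(v^j)^{1/(n-1)}$ it follows that
\begin{align*}
J_m(v)\geq\Bigl(\sum_jb_j\Bigr)^{n-1}&\geq b_1^{n-1}+(n-1)b_1^{n-2}\sum_{j\geq2}b_j\\
&\geq J_m(v^1)+(n-1)\sum_{j\geq2}J_m(v^j).
\end{align*}
This gives the first inequality.

For the second it remains to check that $J_d\leq(n-1)J_{d+1}$. Theorem~\ref{JL}, applied to products of $d$-dimensional balls with $[-1/2,1/2]$, gives $J_{d+1}(u)\geq J_d(u)J_1(1,\ldots,1)$. The last factor is the probability that a sum of $n-1$ independent variables uniform on $[-1/2,1/2]$ lies in $[-1/2,1/2]$. That sum has a symmetric decreasing density on an interval of length $n-1$, so the probability is at least $1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $v_i=1/K_i$, and let $f_i$ be the density of $X_i$ divided by $K_i$. Then $p=K_1\cdots K_nF$ with $F=f_1*\cdots*f_n$. Fix $\epsilon>0$. It suffices to prove (a) and (b) for $F$, with $J_{d+1}(v)+3\epsilon$ in place of $\lambda$. All parameters chosen below depend only on $d,n,v$ and $\epsilon$.

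Let $0<\tau<1$. The set $\bigcup_i\{f_i>\tau\}$ has measure at most $\sum v_i/\tau$. Approximate it, up to a symmetric difference of measure at most $\tau$, by a finite union $A$ of cubes from a grid of some mesh $\rho$. Then $\mu(A)\leq V_0:=1+\sum v_i/\tau$. Each $f_i-f_i\ind_A$ is the sum of a function bounded by $\tau$ and a function with integral at most $\tau$. So for small $\tau$, replacing every $f_i$ by $f_i\ind_A$ changes $F$ by at most $\epsilon/2$ at every point.

Identify unions $B,C$ of grid cubes with subsets $B^\circ,C^\circ$ of $\Z^d$. Then $\mu(B)=\rho^d|B^\circ|$ and
$$\mu(B-B)\leq(2\rho)^d|B^\circ-B^\circ|,\qquad\|\ind_B*\ind_C\|_2^2\leq\rho^{3d}\mathcal E(B^\circ,C^\circ).$$
Theorem~\ref{GS} therefore gives a partition $A=A_0\cup\cdots\cup A_k$ with $k\leq C_1(\alpha)$ such that $\mu(A_j-A_j)\leq2^dC_2(\alpha,\beta)V_0$ for $j\geq1$, and
$$\|\ind_{A_0}*\ind_A\|_2^2\leq\alpha V_0^3,\qquad\|\ind_{A_i}*\ind_{A_j}\|_2^2\leq\beta V_0^3\quad(1\leq i<j\leq k).$$
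Expand the convolution of the $f_i\ind_A$ along this partition. By the inequalities of Cauchy--Schwarz and Young, and since $n\geq3$, the terms involving $A_0$ contribute at most $n\sqrt\alpha\,V_0^{n-1}$ at any point. The other terms that involve two different parts contribute at most $k^n\sqrt\beta\,V_0^{n-1}$. Choosing first $\alpha$ and then $\beta$ small enough, we obtain
\begin{equation}\label{split}
\Bigl\|F-\sum_{j=1}^kF_j\Bigr\|_\infty\leq\epsilon,\qquad F_j=(f_1\ind_{A_j})*\cdots*(f_n\ind_{A_j}).
\end{equation}
If $k=0$ we are done. Otherwise let $v^j_i=\int_{A_j}f_i$, and number the parts so that $J_{d+1}(v^1)$ is largest. Apply Lemma~\ref{piece} to each $F_j$ with $\eta=\epsilon/C_1(\alpha)$, and call the resulting parallelepiped $Q_j$.

Theorem~\ref{JL} gives $0\leq F_j\leq J_d(v^j)$. So for $h\in Q_1$, by \eqref{split} and Lemma~\ref{super},
$$|F(x+h)-F(x)|\leq2\epsilon+J_{d+1}(v^1)+\eta+\sum_{j\geq2}J_d(v^j)\leq J_{d+1}(v)+3\epsilon.$$
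The set $Q_1$ contains a centered ellipsoid whose share of its volume depends only on $d$. This proves (a).

For (b), take for every $j$ the translates of $Q_j$ that cover $\{F_j>\eta\}$, and consider the hyperplanes containing their facets. There are at most $2dkN_1$ of them. Classify points by whether they lie on, above or below each hyperplane. This partitions $\R^d$ into at most $3^{2dkN_1}$ convex sets. For each such set $S$ and each $j$, either $S$ lies in a translate of $Q_j$, or $0\leq F_j\leq\eta$ on $S$. Hence, again by Lemma~\ref{super},
$$\osc_SF\leq2\epsilon+\sum_j\bigl(J_{d+1}(v^j)+\eta\bigr)\leq J_{d+1}(v)+3\epsilon.$$

For the converse, we slice balls in $\R^{d+1}$ and lay the slices out along a line in $\R^d$. Let $a_i(t)$ be the $d$-dimensional volume of the slice at height $t$ of the centered ball of volume $v_i$ in $\R^{d+1}$. Let $m$ be a large integer and let $e_1\in\R^d$ be a unit vector. For each $k\in\Z$ take the ball with center $ke_1$ and volume $\sigma_ia_i(k/m)/m$, where $\sigma_i$ is chosen so that these volumes add up to $v_i$. As $m\to\infty$ we have $\sigma_i\to1$, and the largest radius $\rho_m$ of all the balls tends to $0$. Assume $n\rho_m<1/2$, and let $X_i$ be uniform on the union of the balls belonging to the index $i$.

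Now $F$ vanishes outside the open balls of radius $n\rho_m$ around the points of $\Z e_1$. For each fixed $\ell\in\Z$,
$$F(\ell e_1)=m^{1-n}\sum_{k_1+\cdots+k_n=\ell}J_d\bigl(\sigma_1a_1(k_1/m),\ldots,\sigma_na_n(k_n/m)\bigr).$$
With $t_n=-t_1-\cdots-t_{n-1}$, these Riemann sums converge to
$$\int J_d\bigl(a_1(t_1),\ldots,a_n(t_n)\bigr)\,dt_1\cdots dt_{n-1}=J_{d+1}(v).$$
So, given $\lambda<M_{d+1}$, $c$ and $N$, for large $m$ we have $p>\lambda$ at $0,e_1,\ldots,Ne_1$. For large $m$ every centered ellipsoid of volume $c$ also meets the sphere $|h|=n\rho_m$, on which $p=0$. Thus (a) fails. In any partition into at most $N$ convex sets, one set contains two of our $N+1$ points, and with them a zero of $p$. Thus (b) fails.
\end{proof}

We turn to Theorem~\ref{line}. From now on $d=1$ and $K_i=1$, and $C$ denotes absolute constants. Lemma~\ref{lift} still provides the sharp constant, but the almost period must now be found uniformly in $n$. For this we use level sets of characteristic functions, in the manner of Hal\'asz \cite{H}.

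Write $\chi(t)=\exp(2\pi\mathrm{i}t)$, and let $\|t\|$ be the distance from $t$ to $\Z$, so that $4\|t\|\leq|1-\chi(t)|\leq2\pi\|t\|$. Let $\phi_i(\xi)=\E\chi(\xi X_i)$. Let $Y$ be the difference of two independent copies of $X_i$, with the index $i$ chosen uniformly at random. Then $M(Y)\leq1$. Put
$$\psi(\xi)=\frac1n\sum_i\bigl(1-|\phi_i(\xi)|^2\bigr)=\frac12\E|1-\chi(\xi Y)|^2,\qquad T_r=\{\psi\leq r^2\}.$$
Minkowski's inequality gives $T_r+T_s\subset T_{r+s}$. By Plancherel's theorem and the inequality of arithmetic and geometric means,
\begin{equation}\label{basic}
\int(1-\psi)\leq1,\qquad|\hat p|=\prod_i|\phi_i|\leq(1-\psi)^{n/2}.
\end{equation}
For $r\leq1/2$ the set $T_r$ is symmetric, has measure at most $4/3$, and is compact by the Riemann--Lebesgue lemma.

\begin{lemma}\label{level}
Suppose that $0<r\leq1/2$ and $T_r\not\subset[-6r,6r]$.
\begin{enumerate}
\item[(i)] We have $\mu(T_s)\leq344s^2$ for $r\leq s\leq1/2$.
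\item[(ii)] For $\theta,\eta\in(0,1]$ there is $c_2=c_2(\theta,\eta)>0$ with the following property. If $\mu(T_r)\geq\theta r^2$ and $r\leq c_2$, then some $L\geq c_2$ satisfies $\|L\xi\|\leq\eta r$ for all $\xi\in T_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\max T_r>6r$. We reduce modulo $D$, as in Ruzsa \cite{Ru}. The image of $T_r$ in the circle $\R/D\Z$ has length at least $\mu(T_r)/2$. Non-empty compact subsets of this circle satisfy $\mu(A+B)\geq\min\{D,\mu(A)+\mu(B)\}$ by the Raikov--Kneser inequality \cite{K}. So the image of the $k$-fold sumset of $T_r$ has length at least $\min\{D,k\mu(T_r)/2\}$. The set $T_{2kr}$ contains the translates of that sumset by $jD$ for all $|j|\leq k$. Therefore
\begin{equation}\label{growth}
\mu(T_{2kr})\geq\min\{12kr,\ k^2\mu(T_r)\}.
\end{equation}

If $r\leq1/4$, take $k=\lfloor1/(4r)\rfloor\geq1/(8r)$. The left side of \eqref{growth} is at most $4/3$ while $12kr\geq3/2$, so $\mu(T_r)\leq86r^2$. For $r>1/4$ this bound is trivial, as is (i) for $s>1/4$. If $r\leq s\leq1/4$, put $j=\lceil s/r\rceil$. Then $s\leq jr\leq2s$ and $jD\in T_{jr}$, so the bound just proved applies to $T_{jr}$ and gives (i).

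Under the assumptions of (ii), taking $k=\lfloor t/(2r)\rfloor$ in \eqref{growth} gives
\begin{equation}\label{lower}
\mu(T_t)\geq\theta t^2/16\qquad(2r\leq t\leq1/2).
\end{equation}
Let $s\leq1/8$ be a number to be chosen in terms of $\theta$ and $\eta$, and assume that $r\leq s/4$. By (i),
$$\E\int_{T_{2s}}|1-\chi(\zeta Y)|^2\,d\zeta\leq8s^2\mu(T_{2s})\leq Cs^4.$$
By Markov's inequality and $M(Y)\leq1$, there is a set $\Lambda$ of measure at least $1/2$ such that $\int_{T_{2s}}|1-\chi(\zeta y)|^2d\zeta\leq Cs^4$ for $y\in\Lambda$. Fix $y\in\Lambda$ and $\xi\in T_s$. Take the quadratic mean over $\zeta\in T_s$ in
$$|1-\chi(\xi y)|\leq|1-\chi(\zeta y)|+|1-\chi((\xi+\zeta)y)|.$$
In view of \eqref{lower}, this gives $\|\xi y\|\leq Cs/\sqrt\theta$.

Choose a maximal family $\xi_1,\ldots,\xi_m\in T_{1/4}$ for which the sets $\xi_j+T_{s/2}$ are disjoint. These sets lie in $T_{1/2}$, so $m\leq C/(\theta s^2)$ by \eqref{lower}. The sets $\xi_j+T_s$ cover $T_{1/4}$. By the pigeonhole principle, $\Lambda$ has a subset of measure at least $\frac12\lceil1/s\rceil^{-m}$ on which each $\xi_jy$ stays in an arc of length $s$ modulo $1$. Two points of this subset have difference $L\geq\frac14\lceil1/s\rceil^{-m}$. For this $L$,
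$$\|L\xi\|\leq s':=s+2Cs/\sqrt\theta\qquad(\xi\in T_{1/4}).$$
Choose $s$ so that $s'\leq\eta/8$. If $\xi\in T_r$, then $j\xi\in T_{1/4}$ for $1\leq j\leq k=\lfloor1/(4r)\rfloor$. Since $s'<1/4$, induction on $j$ gives $\|jL\xi\|=j\|L\xi\|$ in this range. Hence $\|L\xi\|\leq s'/k\leq\eta r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{line}]
Let $|x-y|\leq h$ and put $W(\xi)=\min\{2,2\pi h|\xi|\}$. Fourier inversion gives $|p(x)-p(y)|\leq\int|\hat p|\,W$. By Lemma~\ref{level}(i), for every $s\leq1/2$ either $T_s\subset[-6s,6s]$ or $\mu(T_s)\leq344s^2$. In both cases
\begin{equation}\label{weight}
\int_{T_s}W\leq C(1+h)s^2.
\end{equation}

Let $0\leq R\leq\sqrt n/2$. Suppose that a function $0\leq u\leq2$ satisfies $\int_{T_s}u\leq bs^2$ for $R/\sqrt n\leq s\leq1/2$. By \eqref{basic}, on $T_{1/2}$ we have $|\hat p|\leq\int_{\sqrt\psi}^\infty nse^{-ns^2/2}\,ds$, and elsewhere $|\hat p|\leq(3/4)^{n/2-1}(1-\psi)$. Fubini's theorem then gives
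\begin{equation}\label{tail}
\int_{\{\psi>R^2/n\}}|\hat p|\,u\leq\frac bn(R^2+2)e^{-R^2/2}+2(3/4)^{n/2-1}.
\end{equation}
Since $\psi$ vanishes only at $0$, the choice $R=0$, $u=W$ proves that $\omega_n(h)\leq C(1+h)/n$.

Now fix $h$. The uniform distribution on a disc of area $1$ has covariance matrix $I/(4\pi)$, so the local limit theorem gives $M_2\sim2/n$. By \eqref{jump} and monotonicity, $\omega_n(h)\geq M_2$. Next let the $X_i$ be uniform on $[-1/2,1/2]$, and let $g$ be the standard normal density. By the local limit theorem for derivatives, $\frac n{12}p'(t\sqrt{n/12})\to g'(t)$ uniformly in $t$. As $\|g'\|_\infty=1/\sqrt{2\pi e}$, these two examples give the lower bound for the limit.

For the upper bound fix $0<\epsilon<1$. Put $r=R/\sqrt n$ and $T=T_r$. By \eqref{weight}, \eqref{tail} and Lemma~\ref{level}(i), we can choose $R=R(h,\epsilon)\geq1$ so that for large $n$
$$\int_{\R\setminus T}|\hat p|\,W\leq\frac\epsilon n,\qquad\text{and}\qquad\int_{\R\setminus T}|\hat p|\leq\frac\epsilon n\ \text{ if }T\not\subset[-6r,6r].$$
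Here and below, the thresholds for $n$ and the $O$ and $o$ terms depend only on $h$ and $\epsilon$.

Suppose first that $T\not\subset[-6r,6r]$. If $\mu(T)\leq\epsilon/n$, then $0\leq p\leq2\epsilon/n$ and there is nothing more to prove. Otherwise apply Lemma~\ref{level}(ii) with $\theta=\epsilon/R^2$ and $\eta=\epsilon/R^3$. We obtain $L\geq c_2$ such that for all $z\in\R$ and $k\in\Z$
$$|p(z+kL)-p(z)|\leq\frac{2\epsilon}n+2\pi|k|\eta r\,\mu(T)\leq\frac{C\epsilon}n\Bigl(1+\frac{|k|}{\sqrt n}\Bigr).$$
Use Lemma~\ref{lift} with $\Gamma=L\Z$ and $s=x$. Let $Z$ be a sum of $n-1$ independent variables uniform on $[-1/2,1/2]$. The weight of $p(z+kL)$ in $\mathcal A_xp(z)$ is the probability that $k$ is the integer nearest to $(x-z)/L-Z$. So for $z\in\{x,y\}$ and large $n$, the mean of $|k|$ under these weights is at most $h/c_2+\sqrt n+1\leq2\sqrt n$. Hence $|\mathcal A_xp(z)-p(z)|\leq C\epsilon/n$ at both points, and
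$$|p(x)-p(y)|\leq M_2+\frac{C\epsilon}n=\frac{2+C\epsilon+o(1)}n.$$

Suppose now that $T\subset[-6r,6r]$. Let $\kappa$ be the centered normal density with variance $\sigma^2n$. On $T$ we have $0\leq1-\hat\kappa\leq C\sigma^2R^2$. By \eqref{weight} we can choose $\sigma=\sigma(h,\epsilon)>0$ so that $\int_T(1-\hat\kappa)W\leq\epsilon/n$. Fourier inversion applied to $p-p*\kappa$ then gives
$$|p(x)-p(y)|\leq h\|p*\kappa'\|_\infty+2\epsilon/n.$$
It remains to show that, uniformly in $z$,
\begin{equation}\label{slope}
\Bigl|\E\,\kappa'\Bigl(z-\sum X_i\Bigr)\Bigr|\leq\frac{12+o(1)}{n\sqrt{2\pi e}}.
\end{equation}

We use the representation by two-point laws that is familiar from the Kolmogorov--Rogozin inequality. Let $q_i$ be the quantile function of $X_i$. Since $M(X_i)\leq1$, we have $q_i(t')-q_i(t)\geq t'-t$ for $t<t'$. Let the $u_i$ be uniform on $(0,1/2)$ and let the $\delta_i$ be uniform random signs, all independent. We may take
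$$X_i=q_i(1/2+\delta_iu_i)=b_i+\delta_ia_i,$$
where $a_i$ and $b_i$ are functions of $u_i$, and $a_i\geq u_i$. As $\E u_i^2=1/12$, we have $\sum u_i^2\geq n/12-n^{2/3}$ outside an event of probability $o(1)$. That event contributes $o(1/n)$ to \eqref{slope}, because $\|\kappa'\|_\infty=O(1/n)$. Condition on values of the $u_i$ outside it, and call $i$ \emph{large} if $a_i>n^{1/3}$.

If at least $\sqrt n$ indices are large, then by the Littlewood--Offord inequality of Erd\H{o}s \cite{E} the sum lies in any given interval of length $n^{1/3}$ with probability $O(n^{-1/4})$. So it lies in any given interval of length $\sqrt n$ with probability $O(n^{-1/12})$. The suprema of $|\kappa'|$ over the intervals $[j\sqrt n,(j+1)\sqrt n]$, $j\in\Z$, add up to $O(1/n)$. The conditional expectation is therefore $o(1/n)$.

Otherwise condition also on the signs with large indices. The sum then has variance $B\geq n/12-n^{2/3}-\sqrt n$. By the Berry--Esseen theorem its distribution function is within $O(n^{-1/6})$ of a normal one with variance $B$. Since $\|\kappa''\|_1=O(1/n)$, integration by parts shows that passing to this normal law changes the conditional expectation by $o(1/n)$. For the normal law the expectation is a value of the derivative of a normal density with variance at least $B$, so its modulus is at most $1/(B\sqrt{2\pi e})$. This proves \eqref{slope}.

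In all cases $n|p(x)-p(y)|\leq\max\{2,12h/\sqrt{2\pi e}\}+C\epsilon+o(1)$, and $\epsilon$ was arbitrary.
\end{proof}

\end{document}
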